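\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{theorem}[thm]{Theorem}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[The basin of synchrony for class I neurons]
{The basin of synchrony in model networks of class I neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider excitatory networks of $n$ identical class I neurons
coupled through a smooth positive pulse $P$, each neuron having $k$
inputs. Katriel proved that in irreducible networks with $k$ large the
synchronized oscillation is locally stable if $P'(\pi)<0$. We prove
that under the same condition every sufficiently large all-to-all
network synchronizes from almost every initial condition. Unlike local
stability, this depends on the connectivity. For large $k$, a given
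cube $[-\rho,\rho]^n$ with $0<\rho<\pi$ lies in the basin of synchrony
whenever $n-k$ is at most a small multiple of $\sqrt{k}$, but it can
contain an open set of non-synchronizing states when $n-k$ is a large
multiple of $\sqrt{k}$. We also show that for excitable neurons with a
symmetric unimodal pulse, local stability changes at most once as $k$
increases.
\end{abstract}

\maketitle

\section{introduction}

The canonical model of Hoppensteadt and Izhikevich \cite{hibook,iz}
represents each neuron of a weakly connected class I network by a
phase $\theta_i$, with a spike occurring when the phase crosses $\pi$.
Katriel \cite{kat} studied the version of this model in which the
neurons are identical and communicate by a smooth $2\pi$-periodic
pulse $P>0$:
\begin{equation}\label{con}
\theta_i'=h(r;\theta_i)+\sum_{j=1}^n c_{ij}w(s;\theta_i)P(\theta_j),
\qquad 1\leq i\leq n.
\end{equation}
Here $c_{ij}\in\{0,1\}$, and $h,w$ are the $2\pi$-periodic functions
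given on $(-\pi,\pi)$ by
$$h(r;\alpha)=1-\cos\alpha+r(1+\cos\alpha),\qquad
w(s;\alpha)=2\arctan\Big(\tan\frac{\alpha}{2}+s\Big)-\alpha.$$
An isolated neuron oscillates for $r>0$ and is excitable for $r<0$. We
consider only excitatory coupling, $s>0$. A network is
{\bf $k$-regular} if $\sum_j c_{ij}=k$ for every $i$, and
{\bf irreducible} if its directed graph is strongly connected.

The main result of \cite{kat} on highly connected networks (theorem 6
there) is that, for irreducible $k$-regular networks with $k$ large,
the synchronized oscillation is stable if $P'(\pi)<0$ and unstable if
$P'(\pi)>0$. This is a statement about Floquet multipliers. As is
pointed out in \cite{kat}, it leaves open what happens to solutions
which start far from synchrony. That is the question we address here.

Global results are known for several related models. If $h$ and $w$
are trigonometric polynomials of degree one, the phases in an
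all-to-all network move by M\"obius transformations \cite{ws,mms}. This
underlies the classification of attractors in \cite{em} and the study
of identical theta neurons in \cite{laing}. It also underlies the
mean-field analysis of Pietras \cite{pietras}, who found that pulses
which peak before the spike produce collective oscillations in
excitatory populations. The function $w(s;\alpha)$ is not of this
form. Synchronization from almost every initial condition was proved
by Mirollo and Strogatz \cite{ms} for integrate-and-fire oscillators
with instantaneous pulses, and by Polyanskiy, Rigollet and Yao
\cite{pry} for a class of gradient systems on the circle. For the
Winfree model, whose coupling has the same product form as
(\ref{con}), Oukil, Kessi and Thieullen \cite{okt} treat initial
phases which are close together, and Ryoo \cite{ryoo} proves almost
global convergence to an equilibrium for strong sinusoidal coupling.
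None of these results applies to (\ref{con}) far from synchrony.

Section \ref{pre} contains preliminaries. In section \ref{all} we
prove our main result: for large all-to-all networks, the condition
$P'(\pi)<0$ alone implies synchronization from {\it almost every}
initial condition. In section \ref{miss} we show that this does not
extend to all the networks covered by the local theorem, and that
$\sqrt{k}$ is the exact order of the number of missing connections per
neuron at which the basin can cease to contain a given cube. In
section \ref{symm} we return to local stability and treat symmetric
pulses with $r<0$, the case left out of theorem 3 of \cite{kat}.

The proof of the main result is a volume argument. Such arguments
appear in \cite{ms,ryoo}, and the use of a singular density to prove
almost global convergence is due to Rantzer \cite{rantzer}; see
\cite{kud} for an application to phase oscillators. Our density is
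suggested by the M\"obius structure of \cite{ws,mms}. Two facts make it
work. Its integral diverges only logarithmically except at complete
synchrony. And the error caused by the absence of M\"obius symmetry can
be bounded independently of $n$, much as in the cross-ratio distortion
estimates of one-dimensional dynamics \cite{dmvs}.

\section{the synchronized oscillation}
\label{pre}

As in \cite{kat}, most of our arguments apply to the more general
system
\begin{equation}\label{cong}
\theta_i'=h(\theta_i)+\sum_{j=1}^n c_{ij}w(\theta_i)P(\theta_j),
\qquad 1\leq i\leq n,
\end{equation}
where $h,w,P$ are smooth $2\pi$-periodic functions with
\begin{equation}\label{hyp}
\begin{gathered}
P>0,\qquad h(\pi)>0,\qquad w>0\ \text{ on }(-\pi,\pi),\\
w(\pi)=w'(\pi)=0,\qquad w''(\pi)>0.
\end{gathered}
\end{equation}
These conditions hold in (\ref{con}) for all $r\in\Real$ and $s>0$,
with $h(\pi)=2$ and $w''(\pi)=s$.

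In a $k$-regular network the diagonal $\theta_1=\dots=\theta_n$ of the
torus $\Tor^n=(\Real/2\pi\mathbb{Z})^n$ is invariant, and the motion
on it is given by $\overline\theta'=(h+kwP)(\overline\theta)$. When
$h+kwP>0$ everywhere, $\overline\theta$ increases by $2\pi$ in each
period, and we call it the {\bf synchronized oscillation}. We say that
a solution {\bf synchronizes} if, for some $t_0$ and all $i$,
$$\theta_i(t)-\overline\theta(t+t_0)\to 0\pmod{2\pi}
\qquad\text{as }t\to\infty.$$
The words `stable' and `unstable' refer to Floquet multipliers. We
recall the criterion of \cite[theorem 2]{kat}, which comes from
\cite{kat2}.

\begin{theorem}[Katriel]\label{stab}
Let the network (\ref{cong}) be irreducible and $k$-regular, with
$h+kwP>0$, and put
$$\chi(k)=\int_{-\pi}^{\pi}
\frac{w(\theta)P'(\theta)\,d\theta}{h(\theta)+kw(\theta)P(\theta)}.$$
The synchronized oscillation is stable if $\chi(k)>0$ and unstable if
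$\chi(k)<0$.
\end{theorem}

We shall use the notation
$$\ep=\frac{1}{\sqrt k},\qquad h_0=h(\pi),\qquad P_0=P(\pi),\qquad
\gamma=-\frac{h_0P'(\pi)}{P_0},$$
$$D(\theta,p)=h(\theta)+kp\,w(\theta),\qquad
d(\theta)=\operatorname{dist}(\theta,\pi+2\pi\mathbb{Z}).$$
Unless stated otherwise, constants depend only on $h,w,P$, and in
particular not on $n$ or $k$. We write $f\asymp g$ if $f/g$ lies
between two positive constants. By (\ref{hyp}) we have $w\asymp d^2$,
and $h$ is positive near $\pi$. Hence, for large $k$,
\begin{equation}\label{speed}
D(\theta,p)\asymp 1+k\,d(\theta)^2
\qquad\forall\theta\in\Real,\ \ p\in[\min P,\max P].
\end{equation}
In particular the synchronized oscillation exists for large $k$.
Another consequence is that a neuron spends most of its time near
$\pi$, whatever the other neurons do.

\begin{lemma}\label{occ}
Let $k$ be large, and let $\theta'=D(\theta,p(t))$, where $p$ is
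continuous with values in $[\min P,\max P]$. There are constants
$b_1,b_2>0$ such that the time needed for $\theta$ to increase by
$2\pi$ lies between $b_1\ep$ and $b_2\ep$. Moreover
$$\int_0^t d(\theta(\tau))\,d\tau\leq C(t+\ep)\,\ep\log k
\qquad\forall t\geq 0.$$
\end{lemma}

The first assertion follows from (\ref{speed}) and
$\int_{-\pi}^{\pi}(1+kx^2)^{-1}dx\asymp\ep$. For the second, $[0,t]$
is covered by at most $1+t/(b_1\ep)$ revolutions, and each contributes
at most a constant times
\begin{equation}\label{mom}
\int_{-\pi}^{\pi}\frac{|x|\,dx}{1+kx^2}=O(\ep^2\log k).
\end{equation}

\section{the case of all-to-all coupling}
\label{all}

We call a network {\bf all-to-all} if $c_{ij}=1$ for all $i\neq j$,
and the $c_{ii}$ are either all $0$ or all $1$.

\begin{theorem}\label{main}
Fix $r\in\Real$, $s>0$ and a smooth $2\pi$-periodic $P>0$ with
$P'(\pi)\neq 0$. For all sufficiently large $n$, the all-to-all
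network (\ref{con}) has the following properties.

\noindent (i) If $P'(\pi)<0$, the initial conditions whose solutions
synchronize form an open set of full Lebesgue measure in $\Tor^n$, and
these solutions synchronize exponentially fast.

\noindent (ii) If $P'(\pi)>0$, every solution starting off the
diagonal stays at a positive distance from it on $[0,\infty)$, and
almost every solution synchronizes as $t\to-\infty$.
\end{theorem}

We derive this from a more general theorem, in which only the total
input has to be large and the number of neurons is arbitrary.

\begin{theorem}\label{gen}
Let $h,w,P$ satisfy (\ref{hyp}) and $P'(\pi)\neq 0$. There is a
$k_0$, depending only on $h,w,P$, such that conclusions (i) and (ii)
of theorem \ref{main} hold for
\begin{equation}\label{mf}
\theta_i'=h(\theta_i)+w(\theta_i)\sum_{j=1}^n c_jP(\theta_j),
\qquad 1\leq i\leq n,
\end{equation}
for every $n\geq 2$ and all real weights $c_j\geq 0$ with
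$k=\sum_j c_j\geq k_0$.
\end{theorem}

When $c_{ii}=1$, theorem \ref{main} is the case $c_j=1$. When
$c_{ii}=0$, we take $c_j=1$ and replace $h$ by $h-wP$, which preserves
(\ref{hyp}).

\vspace{0.3cm}
The proof of theorem \ref{gen} rests on three lemmas. Let
$\Omega\subset\Tor^n$ be the set of points with distinct coordinates.
A point $\phi\in\Omega$ cuts the circle into $n$ arcs. We call their
lengths $\delta_1,\dots,\delta_n$ the {\it gaps}, and we put
$$S(\phi)=\prod_{i=1}^n\sin\frac{\delta_i}{2}.$$
Consider a system on $\Tor^n$ of the form
\begin{equation}\label{abs}
\phi_i'=X(\phi_i,p(\phi)),\qquad 1\leq i\leq n,
\end{equation}
with $X$ and $p:\Tor^n\to\Real$ smooth. All coordinates of a solution
satisfy the same scalar equation, so $\Omega$ is invariant and the
cyclic order is preserved. Let $J_t(\phi)$ be the Jacobian determinant
of the time-$t$ map $\phi\mapsto\phi(t)$.

\begin{lemma}\label{vol}
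Suppose that there are $c,\lambda>0$ such that
\begin{equation}\label{expand}
\frac{J_t(\phi)}{S(\phi(t))}\geq\frac{ce^{\lambda t}}{S(\phi)}
\qquad\forall\phi\in\Omega,\ t\geq 0.
\end{equation}
Then almost every forward orbit of (\ref{abs}) comes arbitrarily close
to the diagonal.
\end{lemma}

\begin{proof}
In this proof constants may depend on the system and on $n$. Fix
$0<\sigma<1$. Let $B$ be the compact set of points whose gaps are all
at least $\sigma$ at time $0$, and all at most $2\pi-\sigma$ at every
time $t\geq 0$. A point with a gap larger than $2\pi-\sigma$ has all
its coordinates in an arc of length $\sigma$. Since $\Omega$ has full
measure, it suffices to show that the measure $|B|$ is zero for each
$\sigma$.

The gaps satisfy $|\delta_i'|\leq\Lambda\delta_i$, where $\Lambda$
bounds the derivative of $X$ in its first variable. So the image $B_t$
of $B$ at time $t$ lies in the set
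$$U_t=\{\phi\in\Omega:\ \sigma e^{-\Lambda t}\leq\delta_i\leq
2\pi-\sigma\ \text{ for all }i\}.$$
Divide $U_t$ into finitely many pieces, according to the cyclic order
and the index $l$ of a largest gap. On each piece, Lebesgue measure is
$d\phi_1\prod_{i\neq l}d\delta_i$. Since
$2\pi/n\leq\delta_l\leq 2\pi-\sigma$, the factor $\sin(\delta_l/2)$
has a positive lower bound independent of $t$. The other gaps are at
most $\pi$, so they satisfy $\sin(\delta_i/2)\geq\delta_i/\pi$.
Therefore
$$\int_{B_t}\frac{d\phi}{S(\phi)}\leq
C_\sigma\Big(\int_{\sigma e^{-\Lambda t}}^{\pi}
\frac{d\delta}{\delta}\Big)^{n-1}\leq C_\sigma'(1+t)^{n-1}.$$
On the other hand, (\ref{expand}) and $S\leq 1$ give
$$\int_{B_t}\frac{d\phi}{S(\phi)}=
\int_B\frac{J_t(\phi)}{S(\phi(t))}\,d\phi\geq ce^{\lambda t}|B|.$$
Letting $t\to\infty$, we obtain $|B|=0$.
\end{proof}

To verify (\ref{expand}) we shall have to control the following
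quantity. For a smooth $2\pi$-periodic function $f$, and points
$\phi_1<\dots<\phi_n<\phi_{n+1}=\phi_1+2\pi$, let
$$E(f)=\sum_{i=1}^n\Big[\frac{f'(\phi_i)+f'(\phi_{i+1})}{2}
-\frac{f(\phi_{i+1})-f(\phi_i)}{2}
\cot\frac{\phi_{i+1}-\phi_i}{2}\Big].$$
Although this sum has $n$ terms, it has a bound which is independent
of $n$. A similar integration by parts over consecutive gaps is used
in \cite{pry} to study equilibria.

\begin{lemma}\label{ker}
For every $c\in\Real$,
$$|E(f)|\leq\int_0^{2\pi}|f''+f-c|\,d\phi.$$
\end{lemma}

\begin{proof}
Denote the $i$-th summand by $e(\phi_i,\phi_{i+1})$. The function $e$
is symmetric and $2\pi$-periodic in each variable. For
$\alpha<\beta\leq\alpha+\pi$ put
$$K(\phi)=\frac{\sin(\phi-\frac{\alpha+\beta}{2})}
{2\sin\frac{\beta-\alpha}{2}}.$$
Then $K''+K=0$ and $\int_\alpha^\beta K=0$, so
$$\int_\alpha^\beta K\,(f''+f-c)\,d\phi=
\big[Kf'-K'f\big]_\alpha^\beta=e(\alpha,\beta).$$
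As $|K|\leq\frac12$ on $[\alpha,\beta]$, the gaps of length at most
$\pi$ together contribute at most $\frac12\int_0^{2\pi}|f''+f-c|$.
There is at most one longer gap. Applying the identity to its
complementary arc bounds its contribution by the same amount.
\end{proof}

We now choose a coordinate in which (\ref{mf}) is close to a M\"obius
flow, in the norm appearing in lemma \ref{ker}. It is the phase of a
neuron receiving the constant input $P_0$. Put
$D_0(\theta)=D(\theta,P_0)$ and
\begin{equation}\label{phase}
\phi=\omega\int_0^\theta\frac{d\alpha}{D_0(\alpha)},\qquad
\frac{2\pi}{\omega}=\int_0^{2\pi}\frac{d\alpha}{D_0(\alpha)},\qquad
Y(\phi)=\frac{h(\theta)}{D_0(\theta)}.
\end{equation}
For large $k$ the map $\theta\mapsto\phi$ is a diffeomorphism of the
circle, and $\omega\asymp 1/\ep$.

\begin{lemma}\label{near}
As $k\to\infty$,
$$\int_0^{2\pi}\Big|\frac{d^2Y}{d\phi^2}+Y-\frac12\Big|\,d\phi
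=O(\ep\log k).$$
\end{lemma}

\begin{proof}
Put $q=kP_0$ and $W=h'w-hw'$, where primes denote derivatives in
$\theta$. From $d/d\phi=(D_0/\omega)\,d/d\theta$ we find
\begin{equation}\label{ypp}
\frac{dY}{d\phi}=\frac{qW}{\omega D_0},\qquad
\frac{d^2Y}{d\phi^2}=\frac{q}{\omega^2}\Big(W'-\frac{WD_0'}{D_0}\Big).
\end{equation}
Write $\theta=\pi+x$ with $|x|\leq\pi$, and let $b=w''(\pi)/2$ and
$D_*=h_0+qbx^2$. We have $D_0-D_*=O(|x|D_*)$, and $D_0\asymp D_*$ by
(\ref{speed}). Thus, uniformly in $x$ and $k$,
$$\frac{1}{D_0}=\frac{1+O(|x|)}{D_*},\qquad
Y=\frac{h_0}{D_*}+O(|x|),\qquad D_0'=2qbx+O(D_*),$$
$$W=-2bh_0x+O(x^2),\qquad W'=-2bh_0+O(|x|).$$
It follows that $WD_0'=-4bh_0(D_*-h_0)+O(|x|D_*)$, and hence
$$W'-\frac{WD_0'}{D_0}=-2bh_0+4bh_0(1-Y)+O(|x|)
=4bh_0\Big(\frac12-Y\Big)+O(|x|).$$
By (\ref{mom}),
$$\frac{2\pi}{\omega}=\int_{-\pi}^{\pi}\frac{1+O(|x|)}{D_*}\,dx
=\frac{\pi}{\sqrt{qbh_0}}+O(\ep^2\log k),$$
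so that $4qbh_0/\omega^2=1+O(\ep\log k)$. Since $Y$ is bounded,
(\ref{ypp}) becomes
$$\frac{d^2Y}{d\phi^2}+Y-\frac12=O(|x|+\ep\log k).$$
Finally, $\int|x|\,d\phi=\omega\int|x|D_0^{-1}dx=O(\ep\log k)$, again
by (\ref{mom}).
\end{proof}

\begin{proof}[Proof of theorem \ref{gen}]
We begin with (i), so that $\gamma>0$.

We first examine a neighborhood of the diagonal. If $(y_i)$ solves the
linearization of (\ref{mf}) along $\overline\theta$, then
$$(y_i-y_1)'=(h'+kw'P)(\overline\theta)\,(y_i-y_1).$$
Along $\overline\theta$ we have
$$h'+kw'P=\frac{d}{dt}\log\frac{h+kwP}{P}+\frac{hP'}{P}.$$
Let $T$ be the period. By lemma \ref{occ}, the $n-1$ nontrivial
Floquet multipliers are all equal to
$$\exp\int_0^T\frac{hP'}{P}(\overline\theta)\,dt
=\exp\big(-(\gamma+O(\ep\log k))T\big),$$
which is less than $1$ for large $k$. By the standard theorem on
asymptotic phase, every solution entering a certain neighborhood of
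the diagonal synchronizes exponentially fast. The set of synchronizing
initial conditions is therefore open. By lemma \ref{vol}, it has full
measure provided (\ref{expand}) holds in the coordinates
(\ref{phase}).

Put $a_j=c_j/k$ and $p=\sum_j a_jP(\theta_j)$, so that
$\theta_i'=D(\theta_i,p)$. In the coordinates (\ref{phase}) the system
takes the form (\ref{abs}), with
$$X(\phi,p)=\omega\frac{D(\theta,p)}{D_0(\theta)}
=\omega\frac{p}{P_0}-\omega\Big(\frac{p}{P_0}-1\Big)Y(\phi).$$
We have $\partial X/\partial p=\omega kw/D_0$ and
$\partial p/\partial\phi_i=a_i(P'D_0)(\theta_i)/\omega$. Liouville's
formula thus gives
$$\frac{d}{dt}\log J_t=\sum_i\frac{\partial X}{\partial\phi}(\phi_i,p)
+k\sum_i a_i(wP')(\theta_i).$$
Numbering the neurons in cyclic order, we also have
$$\frac{d}{dt}\log S=\sum_i
\frac{X(\phi_{i+1},p)-X(\phi_i,p)}{2}\cot\frac{\phi_{i+1}-\phi_i}{2},$$
$$\frac{d}{dt}\log p=\frac1p\sum_i a_i(hP')(\theta_i)
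+k\sum_i a_i(wP')(\theta_i).$$
The sums carrying the factor $k$ cancel on subtraction, leaving the
identity
\begin{equation}\label{key}
\frac{d}{dt}\log\frac{J_t}{pS}
=-\frac1p\sum_i a_i(hP')(\theta_i)+E(X(\cdot,p)).
\end{equation}

Let $\overline d=\sum_i a_i d(\theta_i)$. Then
$p=P_0+O(\overline d)$, and the first term on the right of
(\ref{key}) is $\gamma+O(\overline d)$. The functional $E$ is linear
and vanishes on constants, so lemmas \ref{ker} and \ref{near} give
$$|E(X(\cdot,p))|=\omega\Big|\frac{p}{P_0}-1\Big|\,|E(Y)|
\leq C\,\overline d\,\log k.$$
We integrate (\ref{key}), applying lemma \ref{occ} to each neuron. The
increase of $\log(J_t/(pS))$ over $[0,t]$ is then at least
$$\gamma t-C(t+\ep)\,\ep\log^2k.$$
This is at least $\gamma t/2-1$ once $k$ exceeds some $k_0$ which
depends only on $h,w,P$. Since $p\asymp 1$, we obtain (\ref{expand})
with $\lambda=\gamma/2$, and (i) is proved.

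For (ii), note that the functions $-\theta_i(-t)$ solve (\ref{mf})
with $h(\alpha)$, $w(\alpha)$, $P(\alpha)$ replaced by $h(-\alpha)$,
$w(-\alpha)$, $P(-\alpha)$. This replacement preserves (\ref{hyp}) and
reverses the sign of $P'(\pi)$. By (i), almost every solution
synchronizes as $t\to-\infty$. Moreover the diagonal is Lyapunov
stable in backward time, so a solution which comes arbitrarily close
to it on $[0,\infty)$ must lie on it at $t=0$.
\end{proof}

\section{the case of missing connections}
\label{miss}

We return to general $k$-regular networks with $c_{ij}\in\{0,1\}$.
Each neuron lacks $m=n-k$ of its possible inputs. The criterion of
theorem \ref{stab} does not involve $m$, but the size of the basin
does.

\begin{theorem}\label{thr}
Let $h,w,P$ satisfy (\ref{hyp}) and $P'(\pi)<0$, and let
$0<\rho<\pi$. There are $A_1,A_2>0$, depending only on $h,w,P,\rho$,
such that the following hold for (\ref{cong}) when $k$ is sufficiently
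large.

\noindent (i) In every $k$-regular network with $n-k\leq A_1\sqrt k$,
every solution starting in $[-\rho,\rho]^n$ synchronizes.

\noindent (ii) There is an irreducible $k$-regular network with
$n-k=\lceil A_2\sqrt k\,\rceil$ for which $[-\rho,\rho]^n$ contains a
nonempty open set of initial conditions whose solutions do not
synchronize.
\end{theorem}

In particular this applies to (\ref{con}) with any $r$ and $s>0$. The
networks in (ii) have $k/n\to 1$, and their synchronized oscillation
is stable by \cite[theorem 8]{kat}. So for no pulse with $P'(\pi)<0$
does theorem \ref{main}(i) extend to all irreducible $k$-regular
networks with $k$ large. We do not know whether all the networks in
(i) synchronize from almost every point of $\Tor^n$.

\vspace{0.3cm}
In this section the phases are regarded as real numbers. Put
$$p_i=\frac1k\sum_j c_{ij}P(\theta_j),\qquad p=p_1,\qquad
v(\theta)=w(\theta)+\frac{h(\theta)}{kp}.$$
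The function $v$ depends on time through $p$, and we write $v_\theta$
for its derivative in $\theta$. By (\ref{speed}),
\begin{equation}\label{vest}
v\asymp\ep^2+d^2,\qquad 0\leq w\leq Cv,\qquad |v_\theta|\leq C\sqrt v.
\end{equation}
We measure the lag between neuron $i$ and neuron $1$ by
$$L_i=\int_{\theta_1}^{\theta_i}\frac{d\theta}{v(\theta)},\qquad
\|L\|=\max_i|L_i|.$$
Finally let $z=\sqrt{v(\theta_1)}$. Then $z$ is bounded,
$\theta_1'=kpz^2$, and lemma \ref{occ} gives
\begin{equation}\label{zint}
\int_0^t z\,d\tau\leq C(t+\ep)\,\ep\log k.
\end{equation}

\begin{lemma}\label{lag}
Let $M>0$, $m\leq k$, and let $k$ be large. Whenever $\|L\|\leq M$ we
have, with constants which may also depend on $M$,
\begin{equation}\label{lageq}
L_i'=(-\gamma+O(z))L_i+R_i,\qquad
R_i=k(p_i-p)\frac{w(\theta_i)}{v(\theta_i)},
\end{equation}
\begin{equation}\label{rest}
|R_i|\leq C\,\frac mk\,\|L\|\,\theta_1'.
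\end{equation}
If neurons $i$ and $j$ have the same set of inputs, then also
\begin{equation}\label{twin}
(L_i-L_j)'=(-\gamma+O(z))(L_i-L_j).
\end{equation}
\end{lemma}

\begin{proof}
Since $\theta_i'=kp\,v(\theta_i)+k(p_i-p)w(\theta_i)$, differentiation
gives
\begin{equation}\label{exact}
L_i'=R_i+\int_{\theta_1}^{\theta_i}G(\theta)\frac{d\theta}{v(\theta)},
\qquad G(\theta)=\frac{h(\theta)\,p'}{kp^2v(\theta)}.
\end{equation}
Let $\theta$ lie between the smallest and the largest phase. Then
$|\int_{\theta_1}^\theta v^{-1}|\leq\|L\|\leq M$, and
$$\log\frac{v(\theta)}{z^2}=\int_{\theta_1}^{\theta}\frac{v_\theta}{v}.$$
As $v_\theta$ is bounded, $v(\theta)\asymp z^2$. By (\ref{vest}) we
then have $v_\theta=O(z)$ on this interval, so the logarithm is in
fact $O(z)$. We also obtain $d(\theta)=O(z)$ and
$|\theta-\theta_1|\leq Cz^2\|L\|$. Consequently, for all $j$,
$$p_j=P_0+O(z),\qquad \theta_j'=kpz^2(1+O(z)),\qquad
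p'=kpz^2(P'(\pi)+O(z)).$$
Hence $G(\theta)=-\gamma+O(z)$, which proves (\ref{lageq}).

The input sets of neurons $i$ and $1$ have equal size, and each has at
most $m$ elements outside the other. Therefore
\begin{equation}\label{pdiff}
k|p_i-p|\leq m\max_{j,l}|P(\theta_j)-P(\theta_l)|\leq Cmz^2\|L\|,
\end{equation}
which gives (\ref{rest}).

For the last assertion, $w/v=1-h/(kpv)$ implies that on the same
interval
$$v\,\frac{\partial}{\partial\theta}\Big(\frac wv\Big)
=-\frac{1}{kp}\Big(h'-\frac{hv_\theta}{v}\Big)=O\Big(\frac{1}{kz}\Big).$$
If $p_i=p_j$, this and (\ref{pdiff}) give
$|R_i-R_j|\leq C(m/k)z|L_i-L_j|$. Subtracting the equations
(\ref{exact}) for $i$ and $j$ now gives (\ref{twin}).
\end{proof}

\begin{proof}[Proof of theorem \ref{thr}(i)]
By (\ref{vest}), $v$ has a positive lower bound on $[-\rho,\rho]$
which is independent of $k$. So we can fix $M$, depending only on
$h,w,P,\rho$, such that $\|L(0)\|\leq M/3$. As long as $\|L\|\leq M$,
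lemma \ref{lag} bounds the upper right derivative of $\|L\|$ by
$$\big(-\gamma+Cz+CA_1\ep\,\theta_1'\big)\|L\|.$$
By lemma \ref{occ}, $\ep(\theta_1(t)-\theta_1(0))\leq C(t+\ep)$.
Together with (\ref{zint}) this gives
$$\|L(t)\|\leq\|L(0)\|
\exp\big(-\gamma t+C(t+\ep)(\ep\log k+A_1)\big).$$
Choose $A_1$ with $CA_1\leq\gamma/4$. For large $k$ we get
$\|L(t)\|\leq 2e^{-\gamma t/2}\|L(0)\|<M$, so the estimate persists
for all $t\geq 0$, and $\theta_i-\theta_1\to 0$ exponentially. Define
$\tau(t)$ by $\overline\theta(\tau(t))=\theta_1(t)$. Then
$\tau'=D(\theta_1,p)/D(\theta_1,P(\theta_1))$ tends to $1$
exponentially. Hence $\tau(t)-t$ converges, and the solution
synchronizes.
\end{proof}

For part (ii) we construct two groups of neurons whose lag receives a
push of fixed sign in every revolution. The push is described by the
following function. Let $\Theta:\Real\to(-\pi,\pi)$ be the
diffeomorphism defined by $\Theta'=w(\Theta)$, $\Theta(0)=0$. Put
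$Q=P\circ\Theta$ and
$$F(\ell)=\int_{-\infty}^{\infty}\Big(1-\frac{Q(u+\ell)}{Q(u)}\Big)du.$$

\begin{lemma}\label{push}
$F$ is continuous and bounded, and $F(\ell)<0$ for $\ell\neq 0$.
\end{lemma}

\begin{proof}
We have $\int|Q'|=\int_{-\pi}^{\pi}|P'|<\infty$. So the integral
converges absolutely, and $F$ is continuous by dominated convergence.
Since $w\asymp d^2$, we have $Q(u)-P_0=O(1/|u|)$ as $|u|\to\infty$.
The function $g(u)=\log(Q(u+\ell)/Q(u))$ is integrable, with
$\int g=\ell\int(\log Q)'=0$. Therefore
$$F(\ell)=-\int_{-\infty}^{\infty}(e^{g}-1-g)\,du\leq 0.$$
Equality for some $\ell\neq 0$ would make $Q$ periodic, hence
constant, contrary to $P'(\pi)\neq 0$. Finally $g$ is bounded
uniformly in $\ell$, so the last integrand is at most
$C(Q(u+\ell)-Q(u))^2$. Thus $|F|\leq 4C\int(Q-P_0)^2<\infty$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thr}(ii)]
Choose $\eta>0$ with $\Theta(-2\eta)>-\rho$. Let $b_1,b_2$ be as in
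lemma \ref{occ}. By lemma \ref{push} we can choose first $A_2$, and
then $M>2+2\eta$, so that
\begin{equation}\label{choice}
A_2\min_{[-2\eta,-\eta]}|F|>2\gamma b_2\eta,\qquad
\gamma b_1(M-2)>A_2\sup|F|.
\end{equation}
From now on constants may depend on these choices. Put
$I=[1-M,-\eta]$.

Let $m=\lceil A_2\sqrt k\,\rceil$. Divide the $n=k+m$ neurons into
sets $N_1,N_2,N_3$ of sizes $k-m,m,m$, with $1\in N_1$ and
$2\in N_2$. Each neuron in $N_1\cup N_3$ has the input set
$N_1\cup N_2$, and each neuron in $N_2$ has the input set
$N_1\cup N_3$. This network is $k$-regular. It is irreducible because
$N_1$ acts on every neuron, $N_2$ acts on $N_1$, and $N_3$ acts on
$N_2$. Put $\ell=L_2$, and let $y$ be the maximum of $|L_i-L_j|$ over
the pairs of neurons having the same input set.

Consider a solution which at $t=0$ satisfies
\begin{equation}\label{trap}
\theta_1=0,\qquad \ell\in I,\qquad y\leq\ep,
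\end{equation}
and let $T\in[b_1\ep,b_2\ep]$ be the time at which $\theta_1=2\pi$. We
claim that for large $k$ the conditions (\ref{trap}) hold again at
time $T$, once $2\pi$ is subtracted from all the phases.

We have $\|L(0)\|\leq M-1+\ep$. By (\ref{lageq}) and (\ref{rest}),
each $L_i$ changes by only $O(\ep)$ during $[0,T]$ as long as
$\|L\|\leq M$. So $\|L\|\leq M$ throughout $[0,T]$. By (\ref{twin})
and (\ref{zint}),
$$y(T)\leq y(0)\exp\big(-\gamma b_1\ep+O(\ep^2\log k)\big)\leq\ep.$$
Next, (\ref{lageq}) and (\ref{zint}) give
$$\ell(T)-\ell(0)=-\gamma T\ell(0)+\int_0^TR_2\,dt+O(\ep^2\log k).$$
Let $\overline P_2,\overline P_3$ be the averages of $P(\theta_j)$
over $N_2,N_3$. Then $p_2-p=(m/k)(\overline P_3-\overline P_2)$.
Taking $\theta_1$ as the variable of integration, we find
\begin{equation}\label{rint}
\frac km\int_0^TR_2\,dt=\int_0^{2\pi}
\frac{\overline P_3-\overline P_2}{p\,v(\theta_1)}\cdot
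\frac{w(\theta_2)}{v(\theta_2)}\,d\theta_1.
\end{equation}
The integrand is uniformly bounded, by (\ref{rest}).

To find the limit of (\ref{rint}), take any sequence of such solutions
with $k\to\infty$ and $\ell(0)\to\ell_*$. Fix a value
$\alpha\neq\pi$ of $\theta_1$, and write $\alpha=\Theta(u)$ modulo
$2\pi$. At that moment $\theta_i$ is the point reached from $\alpha$
by following the vector field $v$, with $p$ frozen, for time $L_i$.
Now $v\to w$ in $C^1$. Also $L_i\to\ell_*$ for $i\in N_2$ and
$L_i\to 0$ for $i\notin N_2$, uniformly in $i$. So, modulo $2\pi$, the
phases in $N_2$ tend uniformly to $\Theta(u+\ell_*)$ and the others to
$\Theta(u)$. Since $m/k\to 0$ we have $p\to Q(u)$, and the integrand
tends to
$$\frac{Q(u)-Q(u+\ell_*)}{Q(u)\,w(\alpha)}.$$
By dominated convergence and $d\alpha=w(\alpha)\,du$, the expression
(\ref{rint}) tends to $F(\ell_*)$. As $I$ is compact and $F$ is
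continuous, we conclude that
\begin{equation}\label{step}
\ell(T)-\ell(0)=-\gamma T\ell(0)+A_2\ep F(\ell(0))+o(\ep),
\end{equation}
uniformly over all initial conditions satisfying (\ref{trap}).

Let $k$ be large. By (\ref{choice}), the increment (\ref{step}) is
negative when $\ell(0)\in[-2\eta,-\eta]$ and positive when
$\ell(0)\in[1-M,2-M]$. It is $O(\ep)$ on all of $I$. Hence
$\ell(T)\in I$, and the claim is proved.

By induction, (\ref{trap}) holds after every revolution. At each of
these moments we have, modulo $2\pi$, that $\theta_1=0$ while
$\theta_2$ lies in a small neighborhood of the compact set
$\Theta(I)\subset(-\pi,0)$. So the solution does not synchronize.

It remains to exhibit an open set. Consider the point with
$\theta_i=\Theta(-2\eta)$ for $i\in N_2$ and $\theta_i=0$ otherwise.
It is interior to $[-\rho,\rho]^n$, and it has $y=0$ and
$\ell=-2\eta+o(1)$. Thus for large $k$ all nearby points of the
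hyperplane $\theta_1=0$ satisfy (\ref{trap}). The flow is transversal
to this hyperplane, so their orbits fill a neighborhood of the point.
\end{proof}

\section{the case of a symmetric pulse}
\label{symm}

A pulse which is symmetric about $\pi$ has $P'(\pi)=0$. The preceding
theorems do not apply to it, and our last result concerns local
stability only. We take $h=h(r;\cdot)$, $w=w(s;\cdot)$ and assume
\begin{equation}\label{sym}
P>0,\qquad P(-\theta)=P(\theta),\qquad P'>0\ \text{ on }(0,\pi).
\end{equation}
For $r\geq 0$ the synchronized oscillation is unstable
\cite[theorem 3]{kat}. For $r<0$, a numerical example in \cite{kat} is
stable when $k=1$ and unstable when $k=2$. We show that this is the
only kind of change which can occur. Put
$$k_-=\max_{|\theta|<\pi}\frac{-h(\theta)}{w(\theta)P(\theta)},\qquad
\mu=\int_0^\pi h(\theta)\Big(\frac{1}{w(-\theta)}-\frac{1}{w(\theta)}
\Big)\frac{P'(\theta)}{P(\theta)^2}\,d\theta.$$
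The integrand is bounded, and $\mu$ is the quantity whose sign decides
stability for large $k$ in \cite[theorem 7]{kat}.

\begin{theorem}\label{once}
Let $r<0$, $s>0$, and let $P$ satisfy (\ref{sym}). There is a
$k_+\in(k_-,\infty]$, finite if and only if $\mu<0$, such that for
every irreducible $k$-regular network (\ref{con}):

\noindent (i) If $k\leq k_-$, there is no synchronized oscillation.

\noindent (ii) If $k_-<k<k_+$, it exists and is stable.

\noindent (iii) If $k>k_+$, it exists and is unstable.
\end{theorem}

\begin{proof}
We have $k_->0$, and $h+kwP>0$ everywhere exactly when $k>k_-$. This
settles existence. We now treat $k>k_-$ as a real variable. Write
$w_\pm(\theta)=w(\pm\theta)$. By \cite[lemma 5]{kat}, $w_->w_+$ on
$(0,\pi)$. Pairing $\theta$ with $-\theta$, as in \cite{kat}, we obtain
\begin{equation}\label{mono}
k^2\chi(k)=\int_0^\pi(w_--w_+)P'\,
\frac{-h}{(w_+P+h/k)(w_-P+h/k)}\,d\theta.
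\end{equation}
Both factors in the denominator are positive. They increase with $k$
where $h<0$, and decrease with $k$ where $h>0$. In either case the
integrand decreases. Thus $k^2\chi(k)$ is continuous and strictly
decreasing, and by monotone convergence it tends to $\mu$ as
$k\to\infty$.

Let $\theta_*$ be a point where the maximum defining $k_-$ is
attained. Then $h(\theta_*)<0$, and $w_->w_+$ rules out
$\theta_*<0$. Also $\theta_*\neq 0$, because $h'(0)=P'(0)=0$ while
$w'(0)=-s^2/(1+s^2)\neq 0$. So $\theta_*\in(0,\pi)$. The nonnegative
function $w_+P+h/k_-$ has a zero of order at least two there. For
$k=k_-$ the integrand in (\ref{mono}) is therefore positive and not
integrable near $\theta_*$. Monotone convergence now shows that
$k^2\chi(k)\to+\infty$ as $k$ decreases to $k_-$.

Hence, if $\mu<0$, then $\chi$ has exactly one zero $k_+$, where it
passes from positive to negative values. If $\mu\geq 0$, it is
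positive for all $k>k_-$, and we put $k_+=\infty$. Theorem \ref{stab}
completes the proof.
\end{proof}

\end{document}
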